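\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}

\title{A Communication-Optimal One-Round Algorithm for Globally Solving Federated Sparse Orthogonal Nonnegative Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much communication is needed to approximate the global optimum of federated sparse orthogonal nonnegative matrix factorization (ONMF). In this model of Zhu, Xiu, Xiong and Liu, $m$ clients keep private bases of rank $r$ and share a coefficient matrix with an $\ell_{2,1}$ penalty of weight $\mu$. The existing guarantee concerns approximate stationarity only. We give a randomized algorithm in which each client sends one message, receives one reply, and outputs its basis, with an objective value within a factor $1+\eps$ of the global minimum. On arbitrary normalized data it exchanges $(m+m^{2/3}\mu^{-1/3})\,(r\log(4m/\eps\mu))^{O(1/\eps^2)}$ bits in total, whatever the numbers of samples and features. For fixed $r$ and $\eps$, this is optimal up to polylogarithmic factors. When $m\ge3$ and the second term dominates, every constant-factor approximation needs $\widetilde\Omega(m^{2/3}\mu^{-1/3})$ bits, even with unlimited rounds and local computation. For fixed $r$ and $\eps$, the running time is polynomial in the input size and $1/\mu$, whereas constant-factor approximation is NP-hard if $\mu$ is given in binary. The main tool is a summary of a list of indivisible weights that approximately preserves the part sums of all its $r$-way partitions.
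\end{abstract}

\section{Introduction}

Orthogonal nonnegative matrix factorization (ONMF) approximates a nonnegative matrix $X$ by a product $UV$ of nonnegative factors, where $U$ has orthonormal columns. Such columns have disjoint supports, so a factorization is also a clustering of the rows of $X$ \cite{ding,pompili}. The problem is nonconvex, and most algorithms for it seek stationary points. This paper is about global optimality when the rows are held by different parties.

\subsection{Federated Setting}

Zhu, Xiu, Xiong and Liu \cite{zhu} consider $m$ clients that observe different features of $n$ common samples. Client $p$ holds $X_p\in\R_+^{d_p\times n}$ with $d_p\ge r$, and the problem is
\begin{equation}\label{model}
\begin{aligned}
\min_{U=\{U_p\},\,V}&\quad F(U,V)=\frac1m\sum_{p=1}^m\|X_p-U_pV\|_F^2+\mu\|V\|_{2,1}\\
\text{s.t.}&\quad U_p\in\R_+^{d_p\times r},\quad U_p^\top U_p=I,\quad V\in\R_+^{r\times n}.
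\end{aligned}
\end{equation}
Let $F^\star$ be its optimal value. Given the bases, the best shared matrix $V(U)$ has a closed form: shorten each row of $\frac1m\sum_pU_p^\top X_p$ by $\mu/2$, stopping at zero. The difficulty therefore lies in choosing the bases, and we write $F(U)=F(U,V(U))$.

Each client communicates with a server over a private channel, and all parties share a random string. A protocol \emph{$\alpha$-solves} Problem~\eqref{model} \emph{with $b$ bits} if, on every input and with probability at least $2/3$, it exchanges at most $b$ bits in total and each client $p$ outputs a feasible $U_p$ such that $F(U)\le\alpha F^\star$. If the matrix $V(U)$ is also wanted, one further upload of the $r\times n$ matrices $U_p^\top X_p$ provides it. This is what the method of \cite{zhu} uploads in each of its rounds.

\subsection{Overview of Related Works}

Federated matrix factorization has mainly been approached through local descent steps and periodic averaging \cite{wang}. Zhu et al.\ \cite{zhu} combine alternating minimization with the decoupled proximal step and drift correction of Zhang, Hu and Johansson \cite{zhang}. They bound an averaged stationarity residual by $O(1/T)$ plus a constant after $T$ rounds, assuming that each basis subproblem is solved globally. Their open directions include the effect of the number of local updates. Newer methods for composite federated optimization sharpen the first-order theory \cite{huang,dai}. However, even a strict local minimizer of Problem~\eqref{model} can be worse than the optimum by a factor of order $1/\mu$ (Example~\ref{ex}).

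Global guarantees are available for one unregularized matrix. Asteris, Papailiopoulos and Dimakis \cite{asteris} obtain additive error $\eps\|X\|_F^2$ for fixed rank. Charikar and Hu \cite{charikar} obtain a constant factor for all ranks. In that setting the column norms of $U$ can be absorbed into $V$, and ONMF becomes the clustering of rows around $r$ lines. Approximation schemes and coresets are known for such projective clustering problems \cite{drvw,fss}. Sketching also gives communication-optimal algorithms for distributed PCA \cite{bwz}.

These results do not extend directly to several clients. Since every column of every $U_p$ is a unit vector, each client must give cluster $j$ an energy close to $\|V_{j\cdot}\|_2^2$, and it cannot split a row to do so. Problem~\eqref{model} thus contains multiway number partitioning. Coresets for capacitated clustering \cite{uniform,prabhu} preserve assignments of unit or divisible weights, which is a different requirement. Approximation schemes for \textsc{Partition} \cite{mucha,chen} treat two parts with a uniform additive error, while here there are $r$ parts and the tolerance of a part depends on its size. We know of no previous global approximation guarantee or communication lower bound for Problem~\eqref{model}. This leaves a basic question: how many rounds and bits does it take to solve the problem globally?

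\subsection{Our Contributions}

We answer this question for data scaled to unit mean energy. Below, $\widetilde O$ and $\widetilde\Omega$ hide polylogarithmic factors, with $r$ and the approximation factor fixed.
\begin{enumerate}
\item[(i)] \textbf{(Global guarantee in one round)} One upload and one reply suffice to $(1+\eps)$-solve Problem~\eqref{model} with $\widetilde O(m+m^{2/3}\mu^{-1/3})$ bits (Theorem~\ref{upper}). The bound does not depend on $n$ or $d_p$, and it is polynomial in $r$ for fixed $\eps$. No similarity between clients, separation of clusters, initialization or subproblem oracle is assumed.
\item[(ii)] \textbf{(Matching lower bound)} For $m\ge3$, any constant factor requires $\widetilde\Omega(m^{2/3}\mu^{-1/3})$ bits, unless the upper bound is already polylogarithmic per client (Theorem~\ref{lower}). Additional rounds and local updates can therefore save only polylogarithmic factors in the worst case. For $\mu=0$, nearly one bit per feature is necessary.
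\item[(iii)] \textbf{(Role of the regularization)} For fixed $r$ and $\eps$, the algorithm takes time polynomial in the input size and $1/\mu$. Unless P${}={}$NP, $1/\mu$ cannot be replaced by $\log(1/\mu)$, even for two clients and rank two (Theorem~\ref{np}).
\end{enumerate}
The principal new ingredient is Lemma~\ref{transfer}, a compression of indivisible weights that yields the exponent $1/3$. The earlier techniques that we use are credited where they appear.

\subsection{Organization}

Section~\ref{s2} collects notation and elementary facts. Section~\ref{s3} presents and analyzes the algorithm. Section~\ref{s4} proves the lower bounds, and Section~\ref{s5} concludes. The proofs of four lemmas are in the appendices.

\section{Notations and Preliminaries}\label{s2}

\subsection{Notations}

We write $[d]=\{1,\dots,d\}$ and $x_+=\max\{x,0\}$. Vectors carry the Euclidean norm $\|\cdot\|$. The rows of $V$ are $v_1^\top,\dots,v_r^\top$, so that $\|V\|_{2,1}=\sum_j\|v_j\|$. The submatrix of $M$ with rows in $S$ is $M_S$, and $|M|$ is the entrywise absolute value. The \emph{mass} of a row is its squared norm. For a list of numbers $w$, put $w(S)=\sum_{i\in S}w_i$. All lines pass through the origin. Running times count real arithmetic operations, including comparisons, roots and rounding.

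\subsection{Preliminaries}

Let $\mathcal U_d$ be the set of $d\times r$ matrices whose columns are unit vectors with disjoint supports and arbitrary signs. Its nonnegative members are exactly the feasible bases. For $M\in\R^{d\times t}$ with $d\ge r$ and $V\in\R^{r\times t}$, define the local loss
\begin{equation}\label{phi}
\phi_M(V)=\min_{U\in\mathcal U_d}\|M-UV\|_F^2
=\min_{S_1,\dots,S_r}\sum_{j=1}^r\big(\|M_{S_j}\|_F^2-2\|M_{S_j}v_j\|+\|v_j\|^2\big).
\end{equation}
The second minimum is over partitions of $[d]$ into $r$ nonempty parts. The identity holds because the best unit vector supported in $S_j$ is proportional to $M_{S_j}v_j$. The function $\sqrt{\phi_M(V)}$ is $1$-Lipschitz in $M$ and in $V$ for the Frobenius norm.

\begin{assumption}\label{ass}
The data satisfy $\frac1m\sum_p\|X_p\|_F^2=1$, and $0<\mu\le1$.
\end{assumption}
The first condition only fixes the scale, since dividing the data and $\mu$ by the same number gives an equivalent problem. It holds when every view is divided by its Frobenius norm, as in the real-data experiments of \cite{zhu}.

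Let $X$ and $W$ be obtained by stacking the matrices $X_p/\sqrt m$ and $U_p/\sqrt m$, respectively. If all $U_p\in\mathcal U_{d_p}$, then $W$ has orthonormal columns $W_{\cdot j}$. For any $M$ with as many rows as $W$, define
\[
\Phi_M(W)=\min_V\ \|M-WV\|_F^2+\mu\|V\|_{2,1},\qquad \psi(x)=x-(\sqrt x-\mu/2)_+^2 .
\]
The function $\psi$ is concave, nondecreasing and $1$-Lipschitz on $\R_+$, with $\psi(0)=0$.

\begin{lemma}\label{elim}
The minimum defining $\Phi_M(W)$ is attained at some $V$ with $\|V\|_F\le\|M\|_F$, and
\begin{equation}\label{Phi}
\Phi_M(W)=\|M-WW^\top M\|_F^2+\sum_j\psi(\|W_{\cdot j}^\top M\|^2)=\|M\|_F^2-\sum_j(\|W_{\cdot j}^\top M\|-\mu/2)_+^2 .
\end{equation}
If all $U_p\in\mathcal U_{d_p}$, then $F(\{|U_p|\})\le\Phi_X(W)$, with equality when all $U_p\ge0$. Under Assumption~\ref{ass}, $F^\star\ge3\mu/4$.
\end{lemma}
\begin{proof}
We have $\|M-WV\|_F^2=\|M-WW^\top M\|_F^2+\|W^\top M-V\|_F^2$. The minimizer is thus obtained by shortening each row of $W^\top M$ by $\mu/2$, which gives \eqref{Phi}. It is nonnegative when $W$ and $M$ are. As $X\ge0$, replacing $W$ by $|W|$ cannot decrease $\|W_{\cdot j}^\top X\|$. Finally, $\psi$ is subadditive and $\psi(x)\le x$, so $\Phi_X(W)\ge\psi(\|X\|_F^2)=\mu-\mu^2/4$.
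\end{proof}

\begin{example}\label{ex}
Take $m=r=2$ and $X_1=X_2=I_2/\sqrt2$, so that $F^\star\le\sqrt2\mu$. Let $U_1=I_2$, and let $U_2$ be the other permutation matrix. The feasible bases form a finite set, so $(U,V(U))$ is a strict local minimizer with zero stationarity residual. Yet $F(U)=1-(1-\mu)^2/2\ge1/2$.
\end{example}

\section{A One-Round Federated Algorithm}\label{s3}

Instead of an iterate, each client sends an approximate description of its whole loss function. Throughout this section, $0<\eps\le1/100$ and
\[
\theta=\eps\mu,\qquad \Lambda=r\log_2\frac{4m}{\eps\mu}.
\]
By Lemma~\ref{elim}, an additive error $O(\theta)$ is a relative error $O(\eps)$. Polynomial factors in $r$, $1/\eps$ and $\Lambda$ will be absorbed into $\Lambda^{O(1/\eps^2)}$.

\subsection{Reduction of the sample dimension}

Let $t=\lceil10240\,r^4/\eps^2\rceil$, and let $G\in\R^{n\times t}$ have independent entries uniform in $\{\pm t^{-1/2}\}$, taken from the shared string. Client $p$ computes $Y_p=X_pG$ and works only with this matrix. This is a projection-cost preserving sketch in the sense of Cohen et al.\ \cite{cemmp}; we also need it to preserve the penalty in \eqref{Phi}. The analysis uses only four-wise independence, so a seed of $O(\log(nt))$ bits could replace the shared string.

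\subsection{Construction of the local summary}

Fix a client and write $Y=Y_p$. We assume $\|Y\|_F^2\le2m$, which will hold for all clients with high probability.

\subsubsection{Projection onto few lines}\label{slines}

We refine a family of lines until no refinement gains much, adapting an argument of Feldman, Schmidt and Sohler for $k$-means \cite{fss}. The energy of $M$ \emph{captured} by unit vectors $q_1,\dots,q_r$ is $\sum_i\max_j\langle M_{i\cdot},q_j\rangle^2$. Let $\nu(M)$ be its maximum. Enumerating $r$-tuples from an $\eps^2\theta/(4m)$-net of the unit sphere gives a \emph{near-maximizer}, which captures at least $\nu(M)-\eps^2\theta\|M\|_F^2/(2m)$.

Start with the lines spanned by a near-maximizer for $Y$. Let $B_0$ be the sum of squared distances from the rows to these lines, and put $\beta=B_0+\theta$ and $k_0=\lceil\log_4(8m/(\eps^2\theta))\rceil$. Repeat the following steps.
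\begin{enumerate}
\item Project each row of $Y$ onto a nearest current line, obtaining $P$. Let $E_g$ consist of the rows of $E=Y-P$ assigned to line $g$, and let $z_g$ be a unit vector on that line.
\item For each $g$, find a near-maximizer $q_{g1},\dots,q_{gr}$ for $E_g$. Take these vectors orthogonal to $z_g$; this loses nothing, since the rows of $E_g$ are orthogonal to $z_g$.
\item If the total captured energy is at most $\eps^2\beta$, return $P$. Otherwise, add the lines spanned by $q_{gj}$ and by $z_g\pm2^{-k}q_{gj}$, for all $g$, $j$ and $0\le k\le k_0$.
\end{enumerate}
We will show that at most $K=r(1+r(2k_0+3))^{\lfloor2/\eps^2\rfloor}=\Lambda^{O(1/\eps^2)}$ lines are used.

\subsubsection{Averaging of indivisible masses}\label{savg}

It remains to describe the masses on each line. Rounding the norms to powers of $1+\sqrt\delta$ would give squared error $O(\delta)$ for unit-norm data with about $\delta^{-1/2}$ distinct values. The following procedure needs only about $\delta^{-1/3}$.

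Consider a list $0<w_1\le\dots\le w_d\le1$ and an integer $Q\ge1$. If $d\le Q$, put $w'=w$. Otherwise put $\gamma=\sqrt{d/Q^3}$ and $\ell_*=\lceil\log_4d\rceil$. For $0\le\ell\le\ell_*$, the \emph{windows of level $\ell$} are the maximal sets of indices on which $\lceil w_i/(2^\ell\gamma)\rceil$ is constant. They are intervals, and every window below level $\ell_*$ lies in a window of the next level. Cut $[d]$ into \emph{cells} at the following places:
\begin{enumerate}
\item[(a)] the ends of all windows;
\item[(b)] wherever $\lceil Qw_i\rceil$ changes;
\item[(c)] inside each window of level $\ell$, at distances $\lceil(1+\rho_\ell)^k\rceil$ from both of its ends, for $k=0,1,\dots$, where $\rho_\ell=\min\{1,2^{-\ell}\gamma Q\}$.
\end{enumerate}
The \emph{$Q$-average} $w'$ replaces each $w_i$ by the mean of its cell. Replacing consecutive points by their mean is familiar from coresets on a line \cite{hk}. Here the cells must allow an integral partition to be repaired at every scale.

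Given an accuracy $\delta>0$, we form the summary $Z(P,\delta)$ as follows. Put
\[
\omega_0=\frac{\delta}{8r^2K},\qquad Q=1+\big\lfloor11r(\|P\|_F^2/\delta)^{1/3}\big\rfloor,\qquad D=\lceil2m/\omega_0\rceil+rK .
\]
On each line, the rows of mass at most $\omega_0$ form a \emph{light group}. The other rows form \emph{dyadic groups}, with masses in $(\omega/2,\omega]$ for $\omega=2\omega_0,4\omega_0,\dots$. In a dyadic group, divide the masses by $\omega$, take their $Q$-average, and multiply back. Replace a nonempty light group with $d'$ rows and total mass $M'$ by $\min\{d',\max\{r,\lceil M'/\omega_0\rceil\}\}$ equal rows of total mass $M'$. All new rows are nonnegative multiples of the unit vector of their line. Finally, round all entries toward zero to multiples of $\sqrt{\delta/(4Dt)}$. The resulting matrix $Z(P,\delta)$ is transmitted as a list of distinct rows with multiplicities.

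\subsection{Computation of the shared matrix}

Let $\mathcal N$ be the set of $r\times t$ matrices of Frobenius norm at most $2$ whose entries are multiples of $\eps\theta/\sqrt{rt}$. Put
\[
\lambda=\ln(40|\mathcal N|),\qquad L=\lceil\log_4m\rceil,\qquad
\delta=\frac{\eps\theta}{100(L+1)^2\lambda},\qquad \delta_h=4^{-h}m\delta\quad(0\le h\le L).
\]
Note that $\lambda=O(rt\log(rt/\eps\theta))$. Sending every summary at accuracy $\delta$ would cost about $m\mu^{-1/3}$ bits. To do better, client $p$ independently draws $H_p\in\{0,\dots,L\}$ with $\Pr[H_p\ge h]=2^{-h}$. It sends $Z_{p,h}=Z(P_p,\delta_h)$ only for $h\le H_p$. The server forms
\begin{equation}\label{xi}
f_{p,h}(V)=\Big(\sqrt{\phi_{Z_{p,h}}(V)}-\sqrt{\delta_h}\Big)_+^2,\qquad
\xi_p(V)=f_{p,0}(V)+\sum_{h=1}^{H_p}2^h\big(f_{p,h}(V)-f_{p,h-1}(V)\big).
\end{equation}
This is a randomized multilevel Monte Carlo estimator \cite{giles,rhee}, a device that has also been used to compress gradients \cite{zuk}. Subtracting $\sqrt{\delta_h}$ makes every level an underestimate. Clients with small loss then contribute little variance, which is what a relative error bound requires.

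\medskip
\noindent\fbox{\parbox{0.97\linewidth}{
\textbf{Algorithm 1.} One-round algorithm for Problem~\eqref{model}.

\smallskip
\textbf{Client $p$.} Compute $Y_p=X_pG$, and report failure if $\|Y_p\|_F^2>2m$. Compute $P_p$ as in Section~\ref{slines}. Draw $H_p$ and upload $Z_{p,0},\dots,Z_{p,H_p}$.

\smallskip
\textbf{Server.} Find $\widehat V\in\mathcal N$ minimizing $\widehat\Psi(V)=\frac1m\sum_p\xi_p(V)+\mu\|V\|_{2,1}$ over $\mathcal N$ up to an additive $\theta$. Send $\widehat V$ to all clients.

\smallskip
\textbf{Client $p$.} Find $\widehat U_p\in\mathcal U_{d_p}$ with $\|Y_p-\widehat U_p\widehat V\|_F^2\le\phi_{Y_p}(\widehat V)+\theta$. Output $U_p=|\widehat U_p|$.}}

\subsection{Approximation Analysis}

The first lemma controls the sketch.

\begin{lemma}\label{sketch}
Under Assumption~\ref{ass}, with probability at least $19/20$, we have $\|XG\|_F^2\le2$ and $|\Phi_{XG}(W)-\Phi_X(W)|\le\eps\Phi_X(W)$ for every $W$ with $r$ orthonormal columns.
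\end{lemma}

Projection onto the lines changes the local loss essentially by a constant, which does not have to be transmitted.

\begin{lemma}\label{lines}
The procedure of Section~\ref{slines} stops with at most $K$ lines. With $B=\|Y-P\|_F^2$, its output satisfies $\|P\|_F\le\|Y\|_F$ and
\[
|\phi_P(V)+B-\phi_Y(V)|\le6\eps(\phi_Y(V)+2\theta)\qquad\text{for all }V.
\]
\end{lemma}

The next lemma is the core of the upper bound. Averaging can change the sum of a fixed part by an amount proportional to its cardinality. The lemma shows that changing the partition reduces the error to the square-root scale, for all parts at once.

\begin{lemma}\label{transfer}
The $Q$-average $w'$ of $w$ has $O(Q\log^2(2d))$ distinct values. For every partition of $[d]$ into at most $r$ nonempty parts $S_j$, there is a partition into parts $T_j$ with
\[
|T_j|=|S_j|,\qquad |w'(T_j)-w(S_j)|\le6r\sqrt{d\,|S_j|/Q^3}\qquad\text{for all }j.
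\]
The same holds with $w$ and $w'$ exchanged.
\end{lemma}

\begin{lemma}\label{summary}
For $0\le h\le L$, the matrix $Z=Z(P,\delta_h)$ has between $r$ and $D$ rows, where $D$ is computed with $\delta_h$. It can be encoded with $(1+(\|P\|_F^2/\delta_h)^{1/3})\Lambda^{O(1/\eps^2)}$ bits, and
\[
\big|\sqrt{\phi_Z(V)}-\sqrt{\phi_P(V)}\big|\le\sqrt{\delta_h}\qquad\text{for all }V.
\]
\end{lemma}

These lemmas are proved in Appendices~\ref{A}--\ref{D}. Together they give the main result.

\begin{theorem}\label{upper}
Under Assumption~\ref{ass}, for every $\eps\in(0,1)$, Algorithm~1 run with a sufficiently small constant multiple of $\eps$ $(1+\eps)$-solves Problem~\eqref{model} in one round with
\[
\big(m+m^{2/3}\mu^{-1/3}\big)\Big(r\log_2\frac{4m}{\eps\mu}\Big)^{O(1/\eps^2)}
\]
bits. For fixed $r$ and $\eps$, its running time is polynomial in $n$, $\sum_pd_p$ and $1/\mu$.
\end{theorem}

\begin{proof}
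It suffices to prove a factor $1+O(\eps)$ for $\eps\le1/100$. Condition on a matrix $G$ for which Lemma~\ref{sketch} holds. Then $\sum_p\|Y_p\|_F^2\le2m$, so no client reports failure. The only remaining randomness is in the independent levels $H_p$. There are four steps.

\textbf{Step 1: The estimator is accurate on $\mathcal N$.}
Fix $V\in\mathcal N$. Write $f_p=\phi_{P_p}(V)$, and let $\bar f$ and $\bar\xi$ be the averages of $f_p$ and $\xi_p$ over the clients. Lemma~\ref{summary} gives $(\sqrt{f_p}-2\sqrt{\delta_h})_+\le\sqrt{f_{p,h}}\le\sqrt{f_p}$, and hence
\begin{equation}\label{bias}
0\le f_p-f_{p,h}\le4\sqrt{\delta_hf_p}.
\end{equation}
Each term of the sum in \eqref{xi} therefore has absolute value at most $2^h\cdot4\sqrt{\delta_{h-1}f_p}=8\sqrt{m\delta f_p}$. Thus $\xi_p/m$ ranges over an interval of length at most $16L\sqrt{\delta f_p/m}$. The squares of these lengths sum to at most $256L^2\delta\bar f$. By Hoeffding's inequality,
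\[
\Pr\Big[|\bar\xi-\mathbb E\bar\xi|>16L\sqrt{\lambda\delta\bar f}\Big]\le2e^{-2\lambda}\le\frac1{20|\mathcal N|}.
\]
The expectation telescopes to $\mathbb E\xi_p=f_{p,L}$. Since $\delta_L\le\delta$, \eqref{bias} and concavity give $|\mathbb E\bar\xi-\bar f|\le4\sqrt{\delta\bar f}$. So, with probability at least $19/20$, every $V\in\mathcal N$ satisfies
\begin{equation}\label{conc}
|\bar\xi-\bar f|\le20(L+1)\sqrt{\lambda\delta\bar f}=2\sqrt{\eps\theta\bar f}\le\eps\bar f+\theta .
\end{equation}

\textbf{Step 2: The output is globally near-optimal.}
Put $\bar\phi(V)=\frac1m\sum_p\phi_{Y_p}(V)$ and $\Psi(V)=\bar\phi(V)+\mu\|V\|_{2,1}$. Let $\bar B$ be the average of the constants in Lemma~\ref{lines}. That lemma and \eqref{conc} give $|\widehat\Psi+\bar B-\Psi|\le8\eps\Psi+2\theta$ on $\mathcal N$. Consequently,
\begin{equation}\label{opt}
(1-8\eps)\Psi(\widehat V)\le(1+8\eps)\min_{\mathcal N}\Psi+5\theta .
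\end{equation}
Let $W^\star$ be the stacked matrix of an optimal solution. By Lemmas~\ref{elim} and~\ref{sketch}, some $V^\circ$ with $\|V^\circ\|_F\le\sqrt2$ satisfies $\Psi(V^\circ)\le\Phi_{XG}(W^\star)\le(1+\eps)F^\star$. Round its entries toward zero to obtain a point of $\mathcal N$. The penalty does not increase, and $\sqrt{\bar\phi}$ increases by at most $\eps\theta$. Hence $\min_{\mathcal N}\Psi\le(1+\eps)^2F^\star+\theta$.

Let $\widehat W$ stack the matrices $\widehat U_p/\sqrt m$. Lemmas~\ref{elim} and~\ref{sketch} now give
\[
F(U)\le\Phi_X(\widehat W)\le\frac{\Phi_{XG}(\widehat W)}{1-\eps}\le\frac{\Psi(\widehat V)+\theta}{1-\eps}.
\]
Together with \eqref{opt} and $\theta\le\frac43\eps F^\star$, this shows $F(U)\le(1+O(\eps))F^\star$.

\textbf{Step 3: The communication is small.}
By concavity, $\sum_p\|P_p\|_F^{2/3}\le2^{1/3}m$. By Lemma~\ref{summary}, the expected length of all uploads is at most $\Lambda^{O(1/\eps^2)}$ times
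\[
\sum_{h=0}^L2^{-h}\Big(m+2^{1/3}m\,\frac{4^{h/3}}{(m\delta)^{1/3}}\Big)=O\big(m+m^{2/3}\delta^{-1/3}\big).
\]
Also, $1/\delta\le\Lambda^{O(1/\eps^2)}/\mu$. By Markov's inequality, the length is at most $20$ times its expectation with probability at least $19/20$. The replies take $O(m\lambda)$ bits. The three failure probabilities sum to at most $3/20$.

\textbf{Step 4: The running time is polynomial.}
Fix $r$ and $\eps$. Then $t$ is constant, and $K$, $D$, $|\mathcal N|$ and the nets of Section~\ref{slines} have size polynomial in $m/\mu$. It remains to solve \eqref{phi} up to an additive error $\zeta$, that is, to maximize $\sum_j\sqrt{A_j}$ with $A_j=\sum_{i\in S_j}\langle M_{i\cdot},v_j\rangle^2$.

Round each summand down to a multiple of $\zeta^2/(4r^2d)$. This changes the loss of every partition by at most $\zeta$. A dynamic program over the rows records the rounded sums $A_1,\dots,A_r$ and the set of nonempty parts. It has $(2+4r^2d\|M\|_F^2\|V\|_F^2/\zeta^2)^r2^r$ states at most, and it returns an optimal partition for the rounded problem. The clients use $\zeta=\theta$. The quantity $f_{p,h}$ is a $1$-Lipschitz function of $\phi_{Z_{p,h}}$, so $\zeta=2^{-L-3}\theta$ lets the server evaluate $\widehat\Psi$ to within $\theta/2$ at each point of $\mathcal N$.
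\end{proof}

\begin{remark}
The average client exchanges $\widetilde O(1+(m\mu)^{-1/3})$ bits. Its cost thus falls as the federation grows, and it is polylogarithmic once $m\ge1/\mu$. The hidden factors and the enumerations are large. Theorem~\ref{upper} is a complexity result, and we do not claim that Algorithm~1 is practical as stated.
\end{remark}

\section{Lower Bounds}\label{s4}

The constructions below use few samples. Appending zero columns, for example to have $n>r$, does not affect the arguments.

\subsection{Communication}

In set disjointness, $k$ players hold subsets of $[N]$ and must decide whether the subsets have a common element. We use three known facts, for any fixed error probability below $1/2$.
\begin{enumerate}
\item[(D1)] If $k=\Omega(\log N)$, every private-coin protocol in which the players communicate through a coordinator needs $\Omega(kN)$ bits \cite[Theorem~1.1]{beopv}.
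\item[(D2)] For two players, $\Omega(N)$ bits are needed, even with shared randomness \cite{ks,razborov}.
\item[(D3)] For a function of $s$ input bits, shared randomness can be reduced to $O(\log s)$ bits while increasing the error by at most $1/100$ \cite{newman}.
\end{enumerate}

\begin{theorem}\label{lower}
There are absolute constants $c,C>0$ with the following property. Let $m\ge3$, $r\ge2$, $\alpha\ge1$ and $\mu\ge0$, and let $N\ge C\log m$ be an integer such that
\[
512\,\alpha\,r^{3/2}m\mu N^3\le1 .
\]
Suppose that a protocol, with any number of rounds, $\alpha$-solves Problem~\eqref{model} with $b$ bits on all inputs with $\|X_p\|_F=1$, $d_p\le N+r$ and $n=r-1$. Then $b\ge cmN/\log N$. If $m\ge C\log N$, then $b\ge cmN$.
\end{theorem}

\begin{proof}
\textbf{Step 1: The instance.}
Let clients $p=2,\dots,m$ hold sets $A_p\subseteq[N]$, and put $u=1/(16N^2)$. We define nonnegative unit vectors $x_p$ by their squared entries.
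\begin{itemize}
\item The vector $x_1$ has $N$ squared entries equal to $u$ and one equal to $2Nu$.
\item For $p\ge2$ and $k\in[N]$, the $k$th squared entry of $x_p$ is $(2N+k)u$ if $k\in A_p$, and $4Nu$ otherwise.
\end{itemize}
These squares sum to at most $1/4$ in each vector. One further \emph{large} entry brings the sum to $1$. Let $X_p$ be block diagonal, with the column $x_p$ and the matrix $I_{r-2}$ as blocks, divided by $\sqrt{r-1}$. Put $\kappa=1/(512(r-1)mN^3)$.

Suppose that $k$ lies in every $A_p$. Then each client can split $x_p$ into parts of masses $(2N+k)u$ and $1-(2N+k)u$. This gives an exact factorization with a common $V$ of Frobenius norm $1$. Hence $\alpha F^\star\le\alpha\mu\sqrt r<\kappa$.

\textbf{Step 2: A good solution reveals a common element.}
Let $(U,V)$ be feasible with $F(U,V)<\kappa$. Extend the supports of the columns of $U_p$ to a partition $S_{p1},\dots,S_{pr}$ of the rows, by a fixed rule. Every client has loss below $m\kappa<u/(r-1)$. A part with nonzero entries in two columns would have a diagonal Gram matrix with two entries at least $u/(r-1)$. Its rank-one error would then be at least $u/(r-1)$, which is impossible.

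The rows of $I_{r-2}$ are therefore singletons, and $x_p$ is split into two nonempty parts. The one without the large entry is the lightest of all $r$ parts. Write its mass as $a_pu/(r-1)$, where $a_p$ is a positive integer. By the triangle inequality,
\[
\|X_p-U_pV\|_F^2\ge\sum_j\big(\|(X_p)_{S_{pj}}\|_F-\|v_j\|\big)^2\ge\Big(\sqrt{\frac{a_pu}{r-1}}-\min_j\|v_j\|\Big)^2 .
\]
We have $a_1\le3N$. If $a_p\ne a_1$ for some $p$, then $|\sqrt{a_p}-\sqrt{a_1}|\ge1/(4\sqrt N)$, and the losses of clients $1$ and $p$ give
\[
F(U,V)\ge\frac1{2m}\cdot\frac u{r-1}\cdot\frac1{16N}=\kappa,
\]
a contradiction. So $a_p=a_1\le3N$ for all $p$. For $p\ge2$, this forces the lightest part to be one entry with index $a_1-2N\in A_p$.

\textbf{Step 3: The reduction.}
The coordinator simulates the server and client $1$, whose data are fixed. It stops the protocol if more than $b$ bits would be used. It reads the candidate $a_1-2N$ from $U_1$ and asks each player whether the candidate lies in its set. A positive answer from everyone is always correct. If the sets intersect, this happens with probability at least $2/3$. We have solved disjointness for $m-1$ players with $b+O(m\log N)$ bits.

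By (D3), the shared randomness can be sent by the coordinator with $O(m\log(mN))$ further bits. If $m\ge C\log N$, then (D1) gives $b\ge\Omega(mN)-O(m\log(mN))$. This is $\Omega(mN)$ when $N\ge C\log m$ and $C$ is large. If $m<C\log N$, set $A_p=[N]$ for $p\ge4$, and let the holder of $A_3$ simulate everyone except client $2$. Then (D2) gives $b\ge\Omega(N)-O(\log N)=\Omega(mN/\log N)$.
\end{proof}

\begin{remark}
Fix $r\ge2$ and $\alpha>1$, and take the largest permitted $N$. For $m\ge3$, Theorems~\ref{upper} and~\ref{lower} show that the optimal total communication is
\[
\widetilde\Theta\big(m^{2/3}\mu^{-1/3}\big)
\]
whenever $(m\mu)^{-1/3}$ exceeds a constant multiple of $\log m$. Outside this range, polylogarithmically many bits per client suffice. The lower bound places no limit on local computation, so it applies to every choice of local updates and drift corrections. For $\mu=0$, $N$ may be arbitrarily large, and $\widetilde\Omega(md)$ bits are necessary for $d$ features per client. Regularization is thus what makes dimension-free communication possible.
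\end{remark}

\subsection{Computation}

\begin{theorem}\label{np}
For every fixed $\alpha\ge1$, it is NP-hard to approximate Problem~\eqref{model} within a factor $\alpha$ when the rational data and $\mu$ are written in binary. This holds under Assumption~\ref{ass}, with $m=r=2$ and $n=1$.
\end{theorem}

\begin{proof}
We may take $\alpha$ to be an integer. Let $c_1,\dots,c_d$ be positive integers with sum $\sigma$ and $d\ge2$, an instance of \textsc{Partition} \cite{karp}. Put $x_1=(\sqrt{c_i/\sigma})_i$, $x_2=(1,1)^\top/\sqrt2$ and $\mu=1/(200\alpha\sigma^2)$. Using stereographic projection, compute nonnegative rational unit vectors $X_p$ with $\|X_p-x_p\|\le\mu$ in polynomial time.

If a balanced partition exists, the data $x_1,x_2$ have zero loss at $V=x_2$. Hence $F^\star\le\mu^2+\sqrt2\mu\le3\mu$. Under an unbalanced partition, the lighter part of $x_1$ has norm at most $1/\sqrt2-1/(2\sqrt2\sigma)$, while both parts of $x_2$ have norm $1/\sqrt2$. As in the preceding proof, the average loss on $x_1,x_2$ is then at least $1/(32\sigma^2)$ for every $V$. On $X_1,X_2$ it is at least $(1/(\sqrt{32}\sigma)-\mu)^2\ge1/(64\sigma^2)>3\alpha\mu$. An $\alpha$-approximation therefore decides \textsc{Partition}.
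\end{proof}

\section{Conclusion}\label{s5}

Federated sparse ONMF can be solved to within $1+\eps$ of its global optimum in a single round. For fixed rank and accuracy and at least three clients, the number of bits used is optimal up to polylogarithmic factors among protocols with any number of rounds. The cost is governed by the indivisibility of features, at a resolution set by the regularization parameter.

Several questions remain. First, it would be useful to make the factor $\Lambda^{O(1/\eps^2)}$ polynomial in $1/\eps$. Second, Theorem~\ref{lower} needs three clients, and we do not know the optimal exponent of $1/\mu$ for two. Finally, the summaries may be useful for initializing alternating methods, provided that the enumerations can be replaced by faster procedures.

\appendix

\section{The proof of Lemma~\ref{sketch}}\label{A}

\begin{proof}
Put $\Gamma=GG^\top-I$ and $\eta=\eps/(8r)$. Expanding second moments shows that fixed matrices $M_1,M_2$ with $n$ columns satisfy
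\[
\mathbb E\|M_1\Gamma M_2^\top\|_F^2\le\tfrac2t\|M_1\|_F^2\|M_2\|_F^2,\qquad
\mathbb E\big(\tr M_1\Gamma M_1^\top\big)^2\le\tfrac2t\|M_1\|_F^4 .
\]
Let the rows of $A$ be the top $\min\{r,n\}$ right singular vectors of $X$, and put $R=X-XA^\top A$. By Markov's inequality, except with probability $8r^2/(t\eta^2)\le1/20$,
\begin{gather*}
\|A\Gamma A^\top\|_F\le\eta,\qquad \|A\Gamma R^\top\|_F\le\eta\|R\|_F,\\
\|R\Gamma R^\top\|_F\le\eta\|R\|_F^2/\sqrt r,\qquad |\tr R\Gamma R^\top|\le\eta\|R\|_F^2 .
\end{gather*}
Let $\Pi$ be an orthogonal projection of rank or corank at most $r$, and put $M=\Pi XA^\top$. Then $\|M\|_F\le\|\Pi X\|_F$, and
\[
\|\Pi XG\|_F^2-\|\Pi X\|_F^2=\tr(MA\Gamma A^\top M^\top)+2\tr(MA\Gamma R^\top\Pi)+\tr(\Pi R\Gamma R^\top).
\]
In absolute value, the three terms are at most $\eta\|\Pi X\|_F^2$, $2\eta\|\Pi X\|_F\|R\|_F$ and $2\eta\|R\|_F^2$. Therefore
\begin{equation}\label{proj}
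\big|\|\Pi XG\|_F^2-\|\Pi X\|_F^2\big|\le2\eta\|\Pi X\|_F^2+3\eta\|R\|_F^2 .
\end{equation}
Taking $\Pi=I$ gives $\|XG\|_F^2\le2$.

By the Eckart--Young theorem, $\|R\|_F^2\le\|X-WW^\top X\|_F^2\le\Phi_X(W)$. Taking $\Pi=I-WW^\top$ shows that sketching changes the first term of \eqref{Phi} by a relative amount at most $5\eta$. Now take $\Pi=W_{\cdot j}W_{\cdot j}^\top$. Since $\psi$ is concave, nondecreasing and $1$-Lipschitz with $\psi(0)=0$, the $j$th penalty term changes by at most $2\eta\psi(\|W_{\cdot j}^\top X\|^2)+3\eta\|R\|_F^2$. The total change is at most $(5+3r)\eta\Phi_X(W)\le\eps\Phi_X(W)$.
\end{proof}

\section{The proof of Lemma~\ref{lines}}\label{B}

\begin{proof}
Consider a refinement, and a row assigned to line $g$. Choose $q=q_{gj}$ capturing the most energy of its residual. Write the row as $az_g+eq+o$, with $o$ orthogonal to $z_g$ and $q$. Its current squared distance is $e^2+\|o\|^2$. There are three cases.
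\begin{itemize}
\item If $|e|\ge2|a|$, the line spanned by $q$ has squared distance at most $e^2/4+\|o\|^2$.
\item If $2^{-k_0}|a|\le|e|<2|a|$, some $s=\pm2^{-k}$ with $0\le k\le k_0$ has $sa$ between $e/2$ and $e$. The point $a(z_g+sq)$ gives the same bound.
\item Otherwise $e^2\le4^{-k_0}a^2$, and we keep the old line.
\end{itemize}
In all cases the squared distance falls by at least $\frac34e^2-4^{-k_0}a^2$. A refinement thus lowers $\|Y-P\|_F^2$ by at least $\frac34\eps^2\beta-2m4^{-k_0}\ge\eps^2\beta/2$. As $B_0\le\beta$, there are at most $2/\eps^2$ refinements. Each multiplies the number of lines by at most $1+r(2k_0+3)$, which proves the bound $K$. The inequality $\|P\|_F\le\|Y\|_F$ holds because the rows are projected.

Fix $U\in\mathcal U_d$ and $V$, and put $f=\|Y-UV\|_F^2$. The rows of $UV$ lie on $r$ lines, so $B\le B_0\le f+\theta$ and $\beta\le f+2\theta$. At termination,
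\[
\sum_g\nu(E_g)\le\eps^2\beta+\eps^2\theta\le2\eps^2(f+2\theta).
\]
Suppose that row $i$ is assigned to line $g$, and that row $i$ of $UV$ is a multiple of $v_j^\top$. The component of $(P-UV)_{i\cdot}$ orthogonal to $z_g$ is then parallel to a unit vector depending only on $g$ and $j$. Since $E_{i\cdot}$ is orthogonal to $z_g$, the Cauchy--Schwarz inequality gives
\[
|\langle P-UV,E\rangle|\le\|P-UV\|_F\Big(\sum_g\nu(E_g)\Big)^{1/2}\le2\sqrt2\,\eps(f+2\theta).
\]
Here we used $\|P-UV\|_F\le\sqrt f+\sqrt B\le2\sqrt{f+2\theta}$. Expanding $f=\|P-UV+E\|_F^2$, we obtain
\[
(1-6\eps)f-12\eps\theta\le\|P-UV\|_F^2+B\le(1+6\eps)f+12\eps\theta .
\]
Minimizing over $U$ finishes the proof.
\end{proof}

\section{The proof of Lemma~\ref{transfer}}\label{C}

\begin{proof}
The case $d\le Q$ is trivial. Assume $d>Q$, so that $\gamma>1/Q$.

\textbf{Step 1: Properties of the cells.}
Level $\ell$ has at most $1+1/(2^\ell\gamma)$ windows. Each receives $O((1+2^\ell/(\gamma Q))\log(2d))$ cuts of types (a) and (c). Since $2^\ell\le2\sqrt d$,
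\[
\Big(1+\frac1{2^\ell\gamma}\Big)\Big(1+\frac{2^\ell}{\gamma Q}\Big)\le1+Q+2\sqrt Q+\frac{Q^2}d=O(Q).
\]
There are at most $Q$ cuts of type (b), and hence $O(Q\log^2(2d))$ cells. We shall use only the following two properties.
\begin{enumerate}
\item[(P1)] Both lists are nondecreasing, and each varies by at most $2^\ell\gamma$ on a window of level $\ell$.
\item[(P2)] If $I$ is a prefix or suffix of a window of level $\ell$, then $|w(I)-w'(I)|\le2^{-\ell}\gamma|I|$.
\end{enumerate}
Property (P1) holds because windows are unions of cells. For (P2), whole cells contribute zero. There is a cut at distance between $|I|/(1+\rho_\ell)$ and $|I|$ from the relevant end of the window. So at most $\rho_\ell|I|$ indices of $I$ lie in an incomplete cell, and each contributes at most $1/Q$. Both properties are preserved by exchanging $w$ and $w'$, so it suffices to prove the first assertion of the lemma.

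\textbf{Step 2: A partition without inversions.}
Let $\ell_j\ge0$ be the least integer with $|S_j|\le4^{\ell_j}$, and put $\Delta_j=2^{\ell_j}\gamma\le2\gamma\sqrt{|S_j|}$. Call a partition $T$ \emph{admissible} if $|T_j\cap J|=|S_j\cap J|$ for each $j$ and each window $J$ of level $\ell_j$. The partition $S$ is admissible. Put
\[
e_j=\frac{w'(T_j)-w(S_j)}{\Delta_j}.
\]
We show that every admissible $T$ minimizing $\sum_j\Delta_je_j^2$ has $|e_j|\le3r$ for all $j$, which proves the lemma. Negating both lists and reversing the indices preserves (P1), (P2) and the minimizers, and changes the sign of each $e_j$. It is therefore enough to show $e_j\le3r$.

Suppose that $\max_je_j>3r$. Arrange the $e_j$ in decreasing order. Let $A$ be the set of labels before the first drop larger than $1$, or all labels if there is no such drop. Then
\begin{equation}\label{gap}
e_j>2r\quad(j\in A),\qquad e_j-e_k>1\quad(j\in A,\ k\notin A).
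\end{equation}
Write $T_A=\bigcup_{j\in A}T_j$, and define $S_A$ likewise. An \emph{inversion} is a pair $i'<i$ with $i\in T_j$, $j\in A$, and $i'\in T_k$, $k\notin A$, that lies in one window of level $\min\{\ell_j,\ell_k\}$. Exchanging $i$ and $i'$ keeps $T$ admissible. It moves a weight $x\in[0,\min\{\Delta_j,\Delta_k\}]$ from part $j$ to part $k$, and changes the minimized sum by
\[
-2x(e_j-e_k)+x^2(\Delta_j^{-1}+\Delta_k^{-1})\le-2x(e_j-e_k-1).
\]
By minimality and \eqref{gap}, $x=0$. The exchange then preserves all the $e_j$ and lowers the sum of the indices in $T_A$. After finitely many exchanges, there is no inversion.

\textbf{Step 3: Compatible thresholds.}
Give each index $i\in T_j$ the \emph{level} $\ell_j$. As there is no inversion, each window $J$ of level $\ell$ has an integer threshold $s(J)\in[\min J-1,\max J]$ such that
\begin{equation}\label{thr}
\text{an index $i\in J$ of level at least $\ell$ lies in $T_A$ if and only if $i\le s(J)$.}
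\end{equation}
We can choose the thresholds so that, whenever $J^+$ is the window of the next level containing $J$,
\begin{equation}\label{compat}
s(J^+)=s(J),\qquad\text{or}\qquad s(J^+)\ge\max J,\qquad\text{or}\qquad s(J^+)<\min J .
\end{equation}
To see this, work upward from level $0$. If a valid threshold for $J^+$ lies in $[\min J,\max J-1]$ for some child $J$, replace it by $s(J)$. This changes nothing outside $J$, and inside $J$ it is valid by \eqref{thr}. Put $\bar\ell=\max_{j\in A}\ell_j$. At levels above $\bar\ell$ we choose $s(J)=\min J-1$, which satisfies both \eqref{thr} and \eqref{compat}.

\textbf{Step 4: The averaging error on $T_A$ is small.}
For $\ell\le\bar\ell$, let $C_\ell$ be the union of the prefixes $\{i\in J:i\le s(J)\}$ over the windows of level $\ell$. Put $C_{\bar\ell+1}=\emptyset$. We have $C_0=T_A$. By \eqref{thr}, $C_\ell$ and $C_{\ell+1}$ agree on all indices of level above $\ell$, so they differ in at most $\sum_{j:\ell_j\le\ell}4^{\ell_j}$ indices.

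For a window $J$ of level $\ell$, \eqref{compat} shows that $C_{\ell+1}\cap J$ equals $C_\ell\cap J$, $J$ or $\emptyset$. Within $J$, one passes from $C_\ell$ to $C_{\ell+1}$ by doing nothing, adding a suffix, or removing a prefix. Applying (P2) and telescoping, we get
\begin{equation}\label{err}
|w'(T_A)-w(T_A)|\le\sum_{\ell=0}^{\bar\ell}2^{-\ell}\gamma\sum_{j:\ell_j\le\ell}4^{\ell_j}\le2\sum_{j:\ell_j\le\bar\ell}\Delta_j\le2r\,2^{\bar\ell}\gamma .
\end{equation}

\textbf{Step 5: The inequality $w(T_A)\le w(S_A)$.}
We give a dual certificate. Put $w_0=w_1$. Let $y_\ell(i)=w_{s(J)}$, where $J$ is the window of level $\ell$ containing $i$. Define
\[
c_{\ell_*}(i)=0,\qquad c_\ell(i)=c_{\ell+1}(i)+(y_{\ell+1}(i)-y_\ell(i))_+,\qquad g_\ell(i)=c_\ell(i)+(y_\ell(i)-w_i)_+ .
\]
The functions $y_\ell$ and $c_\ell$ are constant on windows of level $\ell$. Subadditivity of the positive part gives $g_\ell(i)\ge g_{\ell+1}(i)$.

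Equality holds if $i$ has level above $\ell$, as the three cases of \eqref{compat} show. In the first case, $y_{\ell+1}(i)=y_\ell(i)$. In the second, \eqref{thr} for $J^+$ gives $i\in T_A$. Then \eqref{thr} for $J$ gives $w_i\le y_\ell(i)\le y_{\ell+1}(i)$. In the third, $i\notin T_A$, and similarly $w_i\ge y_\ell(i)\ge y_{\ell+1}(i)$.

For every index $i$ and label $j$, we therefore have
\[
c_{\ell_j}(i)+\mathbf 1_{\{j\in A\}}\,(y_{\ell_j}(i)-w_i)\le g_{\ell_j}(i)\le g_0(i).
\]
Both inequalities are equalities when $i\in T_j$, the first by \eqref{thr} and the second by the preceding paragraph. Sum the left side over all $j$ and $i\in T_j$, and then over all $j$ and $i\in S_j$. The first sum equals $\sum_ig_0(i)$, and the second is no larger. By admissibility, the terms $c_{\ell_j}$ and $y_{\ell_j}$ contribute equally to both sums. Hence $w(T_A)\le w(S_A)$.

Combining this inequality with \eqref{gap} and \eqref{err}, we reach the contradiction
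\[
2r\,2^{\bar\ell}\gamma<\sum_{j\in A}\Delta_je_j=w'(T_A)-w(S_A)\le w'(T_A)-w(T_A)\le2r\,2^{\bar\ell}\gamma .\qedhere
\]
\end{proof}

\section{The proof of Lemma~\ref{summary}}\label{D}

\begin{proof}
In this proof, write $\delta$ for $\delta_h$, and let $Z'$ be the summary before its entries are rounded. Index the groups by $g$, and let $z_g$ be the unit vector of the line of group $g$.

For a partition of the rows of $P$ or $Z'$, let $m_{jg}$ be the mass that part $j$ takes from group $g$. Let $M_j$ have rows $\sqrt{m_{jg}}\,z_g^\top$. The $j$th summand of \eqref{phi} equals
\[
\|M_j\|_F^2-2\|M_jv_j\|+\|v_j\|^2=\min_{\|x\|=1}\|M_j-xv_j^\top\|_F^2 .
\]
The square root of the loss of the partition is thus a $1$-Lipschitz function of the array $(\sqrt{m_{jg}})$. We will transfer any partition of either matrix to the other, keeping all parts nonempty, so that the new masses satisfy
\begin{equation}\label{hell}
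\sum_{j,g}\Big(\sqrt{m_{jg}}-\sqrt{m'_{jg}}\Big)^2\le\delta/4 .
\end{equation}

Consider a dyadic group with $d_g$ rows, masses in $(\omega/2,\omega]$, and total mass $m_g\ge d_g\omega/2$. Its averaged masses lie in the same interval. Apply Lemma~\ref{transfer}, which preserves cardinalities. A part with $k\ge1$ rows from the group has $m_{jg}\ge k\omega/2$, so
\[
\Big(\sqrt{m_{jg}}-\sqrt{m'_{jg}}\Big)^2\le\frac{(m_{jg}-m'_{jg})^2}{m_{jg}}\le\frac{36r^2\omega^2d_gk/Q^3}{k\omega/2}\le\frac{144r^2m_g}{Q^3}.
\]
The dyadic groups contribute at most $144r^3\|P\|_F^2/Q^3\le\delta/8$ to \eqref{hell}.

The two versions of a light group have equal total mass, and all their rows have mass at most $\omega_0$. Either they have equally many rows or both have at least $r$. Given a partition of one version, give one row of the other version to each part that meets the group. Assign each remaining row to one of these parts whose current mass does not exceed its target. Such a part exists because the totals agree. No part ends more than $\omega_0$ above its target, so none ends more than $(r-1)\omega_0$ below it. Hence $(\sqrt{m_{jg}}-\sqrt{m'_{jg}})^2\le r\omega_0$, and the light groups contribute at most $Kr^2\omega_0=\delta/8$. This proves \eqref{hell}, and therefore $|\sqrt{\phi_{Z'}}-\sqrt{\phi_P}|\le\sqrt\delta/2$.

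The matrix $Z'$ has at least $r$ rows, since a group is never reduced below $r$ rows. It has at most $\|P\|_F^2/\omega_0+rK\le D$ rows. Rounding its entries moves it by at most $\sqrt\delta/2$ in Frobenius norm, which gives the stated accuracy.

Each line has $O(\log(2D))$ groups, and each group has $O(Q\log^2(2D))$ distinct rows. A row and its multiplicity take $O(t\log(2Dt))$ bits, because the entries are bounded by $\sqrt{2m}$ and $2m/\delta\le D$. The total is $O(KQt\log^4(2Dt))=(1+(\|P\|_F^2/\delta)^{1/3})\Lambda^{O(1/\eps^2)}$ bits.
\end{proof}

\end{document}
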